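\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bfe}{{\boldsymbol e}}
\newcommand{\bfh}{{\boldsymbol h}}
\newcommand{\bfs}{{\boldsymbol s}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\one}{{\boldsymbol 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\textbf{A Short Achievability Proof for the\\ Access Complexity of PIR Schemes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider private information retrieval from $N$ non-colluding servers, each of which may store $\epsilon$ times the size of the database. Zhang, Yaakobi, Etzion, and Schwartz showed that, for integers $1\le K<N$ and $\epsilon\ge1/K$, the rate $(N-K)/N$ can be attained with total access complexity $\min\{Nf(K\epsilon)/\gcd(K,N-K),\,N/K\}$ as the number of files tends to infinity. Here $f$ is the function given by the binary sphere-covering bound. We give a short, self-contained proof. The existence theorem for linear covering codes and its translation to parity checks are replaced by one induction, based on the AM--GM inequality and Pascal's rule. Retrieval is specified by one rule, which also produces the gcd factor.
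\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{private information retrieval (PIR)}, introduced by Chor, Goldreich, Kushilevitz, and Sudan~\cite{CKGS98}, a user obtains one of $M$ files from $N$ servers, and no single server learns which one. For large files the usual measures of cost are the download and the storage. Tajeddine, Gnilke, and El Rouayheb~\cite{TGE18} attained the rate $(N-K)/N$ with a fraction $1/K$ of the database on each server. Zhang, Yaakobi, Etzion, and Schwartz~\cite{ZYES18} studied a third cost, the \emph{access complexity}, which counts the stored bits that the servers must read.

\begin{example}\label{ex:two}
Two servers hold the whole database. To obtain file $\theta$, the user sends a uniform vector $\bfu\in\F_2^M$ to one server and $\bfu+\bfe_\theta$ to the other. Each returns the sum of the files selected by its vector, and may have to read all of them. Now let each server apply its vector to the first halves of the files, and the complementary vector to the second halves. The two answers still add up to file $\theta$, and each server always reads exactly half of its data.
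\end{example}

Larger savings come from storing sums in advance, an idea found earlier in~\cite{HBA98} and~\cite{BIM00}. Let $H$ be the binary entropy function. For $\beta\ge1$, let $f(\beta)$ be the unique $\alpha\in(0,\beta/2]$ with $\beta H(\alpha/\beta)=1$. The main result of Zhang et al.~\cite[Thm.~6]{ZYES18} says that with a storage fraction $\epsilon\ge1/K$ per server, where $1\le K<N$, one can attain the rate $(N-K)/N$ and, as $M\to\infty$, the total access complexity
\[
\min\Big\{\frac{Nf(K\epsilon)}{\gcd(K,N-K)},\ \frac NK\Big\}.
\]

Their proof is a count resting on three imported results. The first is the existence of asymptotically optimal linear covering codes~\cite{CF85}. The second is the description of the covering radius by a parity-check matrix~\cite{CKMS85}. The third is the scheme of~\cite{TGE18}, which divides $N-K$ by $K$ with remainder and uses three families of query matrices for the systematic and parity servers. The gcd factor comes from a second count, for a variant of that scheme indicated in a footnote of~\cite{TGE18}. Later work has developed coverings for several simultaneous queries~\cite{EFS20}. Their optimal rate was determined by Li, Shangguan, and Wei~\cite{LSW26}, who refer to~\cite{CF85} for the case of one query.

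The proof given here imports none of these results. It has two steps.

The first step finds the sums to be stored. The classical route, which goes back to Goblick (see~\cite{Coh83,CF85,DP86}), adds generators to a code so that the uncovered fraction of its ambient space is repeatedly squared. One then passes to the dual code and converts the parameters. We borrow the averaging identity behind that argument, but apply it to the stored sums themselves. The \emph{geometric mean} of the uncovered fraction then obeys a multiplicative form of Pascal's rule, and the required statement follows with no code to construct or dualize. We have not found this induction in the literature.

The second step is retrieval. Masking by a random vector and cancelling the interference are as in~\cite{CKGS98,TGE18}. Our schedule is closest to that of Freij-Hollanti et al.~\cite{FGHK17}, who shift groups of servers cyclically within a set of $\max\{K,N-K\}$ servers; Zhou et al.~\cite{ZTSL19} use a cyclic schedule with dummy symbols. Sliding the groups along all $N$ servers removes the wrap-around and leaves one rule: \emph{in round $i$, part $a$ of the file is taken from group $i+a$}.

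Section~\ref{sec:stat} fixes the model, and Section~\ref{sec:cov} contains the induction. Section~\ref{sec:main} proves the main theorem and deduces the memory-sharing result of~\cite{ZYES18}, in the range where its formula and construction are defined. Section~\ref{sec:concl} has closing remarks.

\section{Problem Statement}\label{sec:stat}

We use the model of~\cite{ZYES18} and write $[n]=\{1,\dots,n\}$.

\begin{itemize}
\item There are $M$ files of $L$ bits each. Each of the $N$ servers stores at most $\epsilon ML$ bits computed from the files.
\item To retrieve file $\theta\in[M]$, the user sends a random query to each server. The file must always be recoverable from the answers. The distribution of the query to any one server must not depend on $\theta$.
\item The \emph{rate} $\Omega$ is $L$ divided by the number of downloaded bits.
\item If server $j$ reads $\delta_jML$ of its stored bits in the worst case, the \emph{total access complexity} is $\sum_j\delta_j$. Deciding which bits to read is not charged.
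\end{itemize}

The function $f$ is introduced in~\cite{ZYES18} as an asymptotic relation, and we make the limit explicit. A tuple $(\Omega,\Delta,\epsilon)$ is \emph{achievable} on $N$ servers if there is a file length $L$ with the following property. For every $\Delta'>\Delta$ and all sufficiently large $M$, some scheme has rate $\Omega$, stores at most $\epsilon ML$ bits per server, and has total access complexity at most $\Delta'$. Thus the rate and the storage constraint are exact, and $L$ does not grow with $M$.

\section{Access Complexity Using Pascal's Rule}\label{sec:cov}

Suppose that a server must be able to return any sum of $r$ given strings. Such a sum is described by a vector of $\F_2^r$. We want a list of $\ell$ vectors, describing the stored sums, such that every vector is a sum of $R$ entries of the list. This requires $\binom\ell R\ge2^r$, and one more factor of $r$ is enough.

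\begin{lemma}\label{lem:pascal}
Let $r\ge1$ and $\binom\ell R\ge r2^r$. Then there are $\bfh_1,\dots,\bfh_\ell\in\F_2^r$, not necessarily distinct, such that every vector of $\F_2^r$ equals $\sum_{t\in T}\bfh_t$ for some $T\subseteq[\ell]$ with $|T|=R$.
\end{lemma}

\begin{proof}
Fix $r$, and let $\ell\ge0$ and $R\in\mathbb Z$ vary. For a list $A$ of $\ell$ vectors, let $U_R(A)$ be the set of vectors that are not a sum of entries in exactly $R$ distinct positions of $A$. Put $\mu_R(A)=2^{-r}|U_R(A)|$, and let $\gamma(\ell,R)$ be the geometric mean of $\mu_R(A)$ over all lists of length $\ell$. We claim that
\begin{equation}\label{eq:claim}
\gamma(\ell,R)\le(1-2^{-r})^{\binom\ell R},
\end{equation}
where $\binom\ell R=0$ unless $0\le R\le\ell$.

For $\ell=0$ the only sum is the empty one, and equality holds. If a vector $\bfv$ is appended to $A$, a sum either omits $\bfv$ or uses it, so
\[
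U_R(A,\bfv)=U_R(A)\cap\big(\bfv+U_{R-1}(A)\big).
\]
For uniform $\bfv$, any fixed vector lies in $\bfv+U_{R-1}(A)$ with probability $\mu_{R-1}(A)$. Hence the arithmetic mean of $\mu_R(A,\bfv)$ over $\bfv$ is $\mu_R(A)\mu_{R-1}(A)$. By the AM--GM inequality, its geometric mean over $\bfv$ is no larger. Taking geometric means over $A$ gives
\[
\gamma(\ell+1,R)\le\gamma(\ell,R)\,\gamma(\ell,R-1),
\]
and \eqref{eq:claim} follows by induction from Pascal's rule.

If $\binom\ell R\ge r2^r$, then \eqref{eq:claim} gives $\gamma(\ell,R)\le e^{-r}<2^{-r}$. So some list $A$ has $|U_R(A)|<1$, that is, $U_R(A)=\emptyset$.
\end{proof}

The asymptotic form of the lemma is the tradeoff between storage and access in~\cite[Thm.~5]{ZYES18}.

\begin{corollary}\label{cor:sums}
Let $\beta>1$ and $\alpha>f(\beta)$. For all large $r$ there is a list of at most $\beta r$ vectors of $\F_2^r$ such that every vector of $\F_2^r$ is a sum of at most $\alpha r$ of them.
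\end{corollary}

\begin{proof}
Since $f(\beta)<\beta/2$, we may decrease $\alpha$ and assume $f(\beta)<\alpha<\beta/2$. Then $\beta H(\alpha/\beta)>1$, and Stirling's formula gives
\[
\binom{\lfloor\beta r\rfloor}{\lfloor\alpha r\rfloor}=2^{r\beta H(\alpha/\beta)+o(r)}\ge r2^r
\]
for large $r$. Apply Lemma~\ref{lem:pascal}.
\end{proof}

\section{Achievable Rate and Access Complexity}\label{sec:main}

\subsection{A sliding scheme}

Let $1\le K<N$, and put
\[
g=\gcd(K,N-K),\qquad k=\frac Kg,\qquad d=\frac{N-K}g.
\]
Partition the servers into groups $S_1,\dots,S_{k+d}$ of size $g$. Let $w=\lceil\log_2N\rceil$, and choose distinct points $\omega_1,\dots,\omega_N\in\F_{2^w}$.

Take $L=dKw$, and view file $m$ as $d$ polynomials $P_{m,1},\dots,P_{m,d}$ of degree less than $K$ over $\F_{2^w}$. The database then consists of $r=Md$ polynomials and has $ML=rKw$ bits. Index the coordinates of $\F_2^r$ by the pairs $(m,a)$, write $\bfe_{m,a}$ for the unit vectors, and set
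\[
P_\bfs=\sum_{m,a}s_{m,a}P_{m,a}\qquad(\bfs\in\F_2^r).
\]
As the characteristic is $2$, the map $\bfs\mapsto P_\bfs$ is additive. Server $j$ answers a vector $\bfs$ with the field element $P_\bfs(\omega_j)$.

To retrieve file $\theta$, the user prepares $k$ rounds, which are all sent at once. In round $i\in[k]$ the user draws a fresh uniform $\bfu\in\F_2^r$ and sends
\begin{itemize}
\item $\bfu+\bfe_{\theta,a}$ to the servers of $S_{i+a}$, for each $a\in[d]$;
\item $\bfu$ to the other $N-dg=K$ servers.
\end{itemize}

Whatever $\theta$ is, each server sees $k$ independent uniform vectors. Hence the scheme is private.

In round $i$, the $K$ answers to $\bfu$ determine $P_\bfu$ by interpolation. Subtracting its values from the other answers gives $P_{\theta,a}(\omega_j)$ for all $a\in[d]$ and $j\in S_{i+a}$. After the $k$ rounds, $P_{\theta,a}$ is known at the $kg=K$ points belonging to $S_{a+1}\cup\dots\cup S_{a+k}$, and so it is determined. The user thus recovers the file, at rate
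\[
\Omega=\frac{dKw}{kNw}=\frac{N-K}N.
\]

\begin{example}
For $N=5$ and $K=2$ the groups are single servers. The table shows which polynomial is evaluated for the user at each server. A dot marks a server that receives $\bfu$ itself.
\[
\begin{array}{c|ccccc}
\text{server}&1&2&3&4&5\\\hline
\text{round }1&\cdot&P_{\theta,1}&P_{\theta,2}&P_{\theta,3}&\cdot\\
\text{round }2&\cdot&\cdot&P_{\theta,1}&P_{\theta,2}&P_{\theta,3}
\end{array}
\]
\end{example}

It remains to say what the servers store. Let $\epsilon\ge1/K$ and $\beta=K\epsilon\ge1$. Each server has room for $\epsilon ML=\beta rw$ bits, that is, for $\lfloor\beta r\rfloor$ field elements.

\emph{The bound $N/K$.} Server $j$ stores the $r$ values $P_{m,a}(\omega_j)$ and reads each of them at most once. The total access complexity is at most $Nrw/(rKw)=N/K$.

\emph{The bound $Nf(\beta)/g$ for $\beta>1$.} Fix any $\alpha>f(\beta)$. For large $M$, take the list $(\bfh_t)$ of Corollary~\ref{cor:sums}, and let server $j$ store the values $P_{\bfh_t}(\omega_j)$. By additivity, each of its $k$ answers is a sum of at most $\alpha r$ stored values. The total access complexity is at most
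\[
\frac{Nk\,\alpha rw}{rKw}=\frac{N\alpha}g .
\]

\emph{The bound $Nf(\beta)/g$ for $\beta=1$.} Here $f(1)=1/2$ and there is no spare storage, so we proceed as in Example~\ref{ex:two}. Double $L$ and run the scheme on each half of the files, storing the values $P_{m,a}(\omega_j)$ for both halves. Whenever the first half uses $\bfu$, the second uses $\bfu+\one$, where $\one$ is the all-ones vector. Decoding works for every value of $\bfu$, so it is unaffected. The second vector a server receives in a round is the complement of the first. It therefore reveals nothing further, and the two answers together use exactly $r$ stored values. The total access complexity is at most $Nkrw/(2rKw)=N/(2g)$.

Choosing the storage with the smaller bound completes the proof of the main theorem.

\begin{theorem}[{\cite[Thm.~6]{ZYES18}}]\label{thm:main}
For all integers $1\le K<N$ and every $\epsilon\ge1/K$, the tuple
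\[
\Big(\frac{N-K}N,\ \min\Big\{\frac{Nf(K\epsilon)}{\gcd(K,N-K)},\frac NK\Big\},\ \epsilon\Big)
\]
is achievable on $N$ servers.
\end{theorem}

\subsection{Using several sliding schemes in parallel}

The other family of tuples in~\cite{ZYES18} follows from the case $K=1$ by memory sharing, as in~\cite{AKT18,ZYES18}. Let $\pi$ be rational with $2/N\le\pi\le\min\{1,\epsilon\}$. Write $N\pi=b+\eta$ with $b$ an integer and $0\le\eta<1$, and put $\beta=\epsilon/\pi\ge1$.

Cut every file into two parts of relative sizes $\lambda_b=1-\eta$ and $\lambda_{b+1}=\eta$, omitting the second if $\eta=0$. Each index $n$ in use satisfies $2\le n\le N$, and $\sum_n n\lambda_n=N\pi$. Cut part $n$ into $N$ equal pieces. Serve the $c$th pieces of all the files from the servers $c+1,\dots,c+n$ (modulo $N$), using Theorem~\ref{thm:main} with $n$ servers, $K=1$, and storage fraction $\beta$. A scheme extends to any multiple of its file length by independent repetition, and $\eta$ is rational, so one value of $L$ suits all the pieces. The subschemes use independent randomness, which preserves privacy.

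Each server handles $n$ of the $N$ pieces of part $n$, so its storage fraction is at most $\beta\sum_n n\lambda_n/N=\epsilon$. The download is $L\sum_n\lambda_n\,n/(n-1)$ bits. As $M\to\infty$, the total access complexity is at most $\sum_n\lambda_n nf(\beta)+o(1)=N\pi f(\beta)+o(1)$. This proves the following.

\begin{theorem}[{cf.~\cite[Thm.~12]{ZYES18}}]\label{thm:share}
Let $\pi$ be rational with $2/N\le\pi\le\min\{1,\epsilon\}$, and let $b=\lfloor N\pi\rfloor$ and $\eta=N\pi-b$. Then $(\Omega,\,N\pi f(\epsilon/\pi),\,\epsilon)$ is achievable on $N$ servers, where
\[
\frac1\Omega=(1-\eta)\frac b{b-1}+\eta\,\frac{b+1}b .
\]
\end{theorem}

The range printed in~\cite{ZYES18} for this result is $1/N\le\pi\le\epsilon$. We omit $\pi<2/N$, where the formula for $\Omega$ has a zero denominator, and $\pi>1$, where the construction of~\cite{ZYES18} would need more than $N$ servers.

\section{Conclusion}\label{sec:concl}

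We proved the main theorem of~\cite{ZYES18} for all its parameters, including the endpoint $\epsilon=1/K$, with exact rate and storage and with a file length independent of the number of files. The only outside facts used are the AM--GM inequality, Stirling's formula, and polynomial interpolation over a finite field. As in~\cite{ZYES18}, the stored sums are only shown to exist, and the rounds are charged separately. Sharing the reads between rounds leads to the generalized coverings of~\cite{EFS20,LSW26}, which Lemma~\ref{lem:pascal} does not address.

\end{document}
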